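# Grouping Regret Beyond Two Classes: The Binary Bounds Are the Limit of Efficient Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated classifier loses utility when it gives the same prediction to instances whose true probabilities call for different decisions. Perez-Lebel et al. (2025) bound this grouping regret for binary outcomes and ask for a multiclass extension. With $K$ classes the grouping loss becomes a covariance matrix, which can determine the regret exactly. We show that, in the worst case, none of this extra information can be used efficiently. We construct two-action problems whose regret is determined by the matrix and on which, unless P = NP, polynomial-time bounds do no better than merging the classes into two and applying the tight binary bounds. The result extends to every fixed utility matrix and to moments of every fixed order. It holds unconditionally for sum-of-squares bounds of degree $o(K)$. For accuracy, the smallest additive error with which the tight bounds can be computed in polynomial time is exactly $1/8$, unless P = NP. Finally, when the moments are known to within $\delta$ in total variation, approximating the tight bounds takes time $K^{\Theta(1/\delta)}$ under Gap-ETH.

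## 1 Introduction

A moderator either removes a post or keeps it, but annotators sort posts into many kinds of abusive and harmless speech. A clinician either operates or waits, but the pathology report names one of many diagnoses. In such tasks a classifier may be calibrated and still lead to poor decisions, because it pools cases with different true probabilities. Before paying for post-training, one would like to know how much utility is lost in this way.

For binary outcomes, Perez-Lebel et al. (2025) bound this *grouping regret* using the mean and variance of the true probability within a bin, that is, the calibration curve and the grouping loss. Both bounds are explicit. The lower one is tight, and the upper one is tight for balanced costs. The authors leave the multiclass setting open.

With more classes there is reason to expect better bounds. The variance becomes a matrix, which can be estimated from two labels per instance. This matrix may determine the regret even when the binary bounds are far apart (Example 3.1).

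**This work** We ask how much of this information a bound can use. Is there a formula, or a tractable convex program, for the tight multiclass bounds? Can one at least narrow the binary interval whenever the regret is determined? Do higher moments remove the difficulty? In the worst case, all three answers are negative. Our contributions are:

- We construct multiclass moments that leave the regret either completely determined or as uncertain as after merging the classes, depending on whether a Boolean formula is satisfiable (Theorem 3.2).
- We deduce that the binary bounds are worst-case optimal among polynomial-time bounds unless P = NP, and among sum-of-squares bounds unconditionally (Theorems 3.4 and 3.5).
- We find the exact approximation threshold for accuracy, and the order of the time exponent for inexact moments (Theorems 3.6 and 3.7).
- We show that polynomially many labels can suffice to certify the regret while no efficient audit can do so (Corollary 4.1).

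## 2 Background

### 2.1 Related work

**Grouping loss and regret** The grouping loss comes from the decomposition of proper scores (Kull and Flach, 2015; Charpentier and Fernandes Machado, 2026). It can be bounded from below by partitioning the features (Perez-Lebel et al., 2023). Repeated labels give access to the full covariance of the true probabilities (Johnson et al., 2024) and to higher moments (Ahdritz et al., 2025). They are also used to estimate the Bayes error (Ushio et al., 2025). The binary upper bound has the form of Scarf's (1958) inequality, whose sharp version on a bounded interval is known (Jansen et al., 1986).

**Hardness of moment problems** The closest earlier results are those of Bertsimas and Popescu (2002, 2005). They show that tight bounds from the mean and covariance of a nonnegative random vector are NP-hard to compute. Deciding whether second moments are feasible is itself NP-hard (Dickinson and Gijben, 2014). These results concern exact or very accurate answers. They leave room for a formula that recovers, say, half of the possible improvement over the binary bounds. Our moments are always feasible, and our gap is the largest possible: a single point against the whole interval.

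**Tools** We use verifiable secret sharing by bivariate polynomials (Ben-Or et al., 1988; Cramer et al., 2000). Ishai et al. (2007) turn the pairwise consistency of shares into a zero-knowledge proof. Broadbent and Grilo (2020) prove hardness of a quantum marginal problem by computing local marginals without knowing a witness, and we borrow this idea. Our conflict graph and its analysis follow Motzkin and Straus (1965), Feige et al. (1996) and Chalermsook et al. (2017). The algorithm in Theorem 3.7 is a standard discretization (Diaconis and Freedman, 1980; Bomze and de Klerk, 2002). What we add is an encoding through which feasible moments control the entire law of the posterior, with the optimal order of tolerance to error.

### 2.2 Multiclass decisions: definitions and notations

**Regret** We work within one level set of the classifier. The outcome $Y$ takes $K$ values. The true probability vector $Q=\mathbb P(Y=\cdot\mid X)$ has law $\pi$ on the simplex $\Delta_K$, and $c=\mathbb EQ$ is the calibrated prediction. A matrix $U\in\mathbb R^{A\times K}$ gives the utilities of $A$ actions. The grouping regret is
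$$R(\pi)=\mathbb E\max_a(UQ)_a-\max_a(Uc)_a .$$

**Moments and tight bounds** Fix $m\ge2$ and let $M(\pi)=\mathbb E\,Q^{\otimes m}$. This is the joint law of $m$ independent labels of one random instance. For $m=2$ it equals $cc^\top+\operatorname{Cov}(Q)$, and $\mathrm{GL}=\operatorname{tr}\operatorname{Cov}(Q)$ is the Brier grouping loss. With TV denoting total variation distance, define
$$I_\delta(M)=\{R(\pi):\mathrm{TV}(M(\pi),M)\le\delta\},\qquad I(M)=I_0(M).$$
When nonempty, these sets are compact intervals, being continuous images of compact convex sets. The endpoints of $I(M)$ are the *tight bounds*.

A *bounding procedure* receives rational $(U,M)$, with the promise that $M=M(\pi)$ for some $\pi$, and returns an interval containing $I(M)$. We write $\langle M\rangle$ for the bit length of its input.

**Merging classes** A *refinement* is a map $\kappa:[K]\to[k]$ from fine classes to coarse classes. A coarse utility $\bar U\in\mathbb R^{A\times k}$ induces $U_{a\ell}=\bar U_{a\kappa(\ell)}$. Let $\kappa Q\in\Delta_k$ be the vector of coarse probabilities and $\kappa\pi$ its law. Then $R(\pi)=R(\kappa\pi)$, so $I(M)$ lies within the tight bounds $[R_{\min},R_{\max}]$ of the coarse problem.

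**The binary bounds** Let $k=A=m=2$, with actions and coarse classes named $0$ and $1$. Suppose that
$$U_\Delta=\bar U_{00}-\bar U_{10}+\bar U_{11}-\bar U_{01}>0,\qquad t^\star=(\bar U_{00}-\bar U_{10})/U_\Delta\in(0,1).$$
Let $\bar c$ and $v$ be the mean and variance of the probability of the positive class. Perez-Lebel et al. (2025) prove
$$R_{\min}=U_\Delta[v-V_{\min}]_+,\qquad R_{\max}\le\tfrac12U_\Delta\Big(\sqrt{v+(\bar c-t^\star)^2}-|\bar c-t^\star|\Big),\tag{1}$$
with equality on the right when $t^\star=1/2$. Here $V_{\min}=\bar c(t^\star-\bar c)$ if $\bar c<t^\star$, and $V_{\min}=(1-\bar c)(\bar c-t^\star)$ otherwise.

## 3 Theory: limits on multiclass regret bounds

### 3.1 Fine classes can determine the regret

**Example 3.1.** Let the coarse utility be binary accuracy. Consider two laws for the probability of the positive class:
$$\mu^\circ=\tfrac34\delta_{1/4}+\tfrac14\delta_{3/4},\qquad \nu^\circ=\tfrac14\delta_0+\tfrac34\delta_{1/2}.$$
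Both have mean $3/8$ and variance $3/64$. Their regrets are $1/8$ and $0$, the two bounds in (1).

Now use four classes, the second and fourth being positive. Let $Q=(\frac34,\frac14,0,0)$ with probability $\frac34$ and $Q=(0,0,\frac14,\frac34)$ otherwise. The coarse law is $\mu^\circ$, and $M=\mathbb E\,QQ^\top$ is block diagonal. Its zeros force any compatible posterior onto one block. Each block has rank one, which fixes the posterior there. Hence $I(M)=\{1/8\}$.

Here the regret can be read off the matrix. The next theorem gives matrices that are equally informative but hard to read. Let $G_N=\{q\in\Delta_k:Nq\in\mathbb Z^k\}$, and let $W_1$ be the Wasserstein distance for the $\ell_1$ norm.

**Theorem 3.2 (All or nothing, A.1–A.3).** *Fix $k,m\ge2$, $N\ge1$ and a law $\mu$ on $G_N$ with rational weights. There is a constant $C$ such that the following holds. For every 3-CNF formula $\varphi$ with $n$ clauses and every integer $1\le J\le n$, there are a refinement $\kappa$ with $J\le K\le J2^{Cn/J}$ classes and a law $\pi_\varphi$ with $\kappa\pi_\varphi=\mu$. Both $\kappa$ and $M=M(\pi_\varphi)$ can be computed in time $K^C$, and:*

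*(a) If $\varphi$ is satisfiable, every law $\nu$ on $G_N$ with $M(\nu)=M(\mu)$ equals $\kappa\pi$ for some $\pi$ with $M(\pi)=M$.*

*(b) If every assignment violates at least $\gamma n>0$ clauses, and $J\delta\le\gamma^2/C$, then*
$$\mathrm{TV}(M(\pi),M)\le\delta\quad\Longrightarrow\quad W_1(\kappa\pi,\mu)\le C(J\delta)^{1/4}.$$
*In particular, if $\varphi$ is unsatisfiable, then $M(\pi)=M$ implies $\kappa\pi=\mu$.*

In the construction, each instance carries a secret, made of an urn of coarse labels and an assignment of $\varphi$. The secret is shared among many parties, and a fine label is the share of a random party. Any $m$ shares reveal at most $m$ entries of the urn and nothing about the assignment. Yet pairwise consistent shares prove that either the urn is one that $\mu$ allows or the assignment satisfies $\varphi$.

Taking $\mu=\mu^\circ$, $N=4$ and $J=n$ shows that it is NP-hard to distinguish $I(M)=\{1/8\}$ from $I(M)=[0,1/8]$. In the first case, ideal post-training is certain to gain 12.5 points of accuracy. In the second it may gain nothing.

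### 3.2 Optimality of the binary bounds

The same phenomenon occurs throughout the range of the parameters.

**Definition 3.3 (Determined instances, unimproved intervals).** Fix $m\ge2$ and a rational coarse utility $\bar U$. Fix a rational tensor $\bar M$ in the relative interior of the set of coarse moment tensors, with tight bounds $R_{\min}<R_{\max}$. Fix a rational $\rho\in(R_{\min},R_{\max})$ and $\varepsilon>0$.

A *determined instance* is a refinement together with a law $\pi$ such that $M(\kappa\pi)=\bar M$ and $I(M(\pi))=\{\rho\}$. An interval is *unimproved* if it contains $[R_{\min}+\varepsilon,R_{\max}-\varepsilon]$.

In the setting of (1), the interior condition says that $0<v<\bar c(1-\bar c)$.

**Theorem 3.4 (Polynomial-time bounds, A.4).** *Unless P = NP, every polynomial-time bounding procedure returns an unimproved interval on determined instances with arbitrarily many classes.*

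***Binary case.*** *In the setting of (1), these instances can be chosen so that the returned lower bound is at most $U_\Delta[v-V_{\min}]_+$, with no loss of $\varepsilon$.*

Since $\rho$ and $\varepsilon$ are arbitrary, no fixed fraction of the possible improvement can be guaranteed on either side.

For the usual way of proving moment bounds, no complexity assumption is needed. The *cell* of an action $a$ is the set where $\sum_\ell Q_\ell=1$, all $Q_\ell\ge0$, and $(UQ)_a-(UQ)_{a'}\ge0$ for all $a'$. A *certificate of degree $D$* for $h\ge0$ on this cell is a polynomial identity
$$h=\sum_i\sigma_i^2\,\Pi_i+\Big(1-\sum_\ell Q_\ell\Big)\tau,\tag{2}$$
where each $\Pi_i$ is a product, possibly empty, of the forms in these inequalities, and every term has degree at most $D$.

Let $g$ be a polynomial of degree at most $m$, so that $\mathbb Eg(Q)$ is determined by $M$. If $(UQ)_a-g(Q)\ge0$ has such a certificate on the cell of each $a$, we call $\mathbb Eg(Q)-\max_a(Uc)_a$ a *lower bound of degree $D$*. Upper bounds are defined by reversing the inequality. The bounds (1) have degree two: they follow from $\max\{0,\,q-t^\star,\,q(q-t^\star)\}\le[q-t^\star]_+\le(q-t^\star+z)^2/4z$ for $z>0$.

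**Theorem 3.5 (Sum-of-squares bounds, A.5).** *There are $\beta>0$ and determined instances with arbitrarily large $K$ on which all lower and upper bounds of degree at most $\beta K$ give an unimproved interval.*

On these instances, raising the degree from two to $\beta K$ gains essentially nothing over the tight binary bounds.

### 3.3 The approximation threshold for accuracy

So far, many classes shared the same utilities. Now take ordinary $K$-class accuracy, $U=\mathrm{Id}$, with $m=2$. Let $s=\operatorname{tr}M=\mathrm{GL}+\|c\|_2^2$. The classical inequalities $\|Q\|_2^2\le\|Q\|_\infty\le\|Q\|_2$ (see Devijver, 1974) give a multiclass counterpart of (1):
$$\big[s-\|c\|_\infty\big]_+\le R(\pi)\le\sqrt s-\|c\|_\infty .\tag{3}$$

**Theorem 3.6 (Accuracy, A.6).** *Both tight bounds are within $1/8$ of $s+\frac18-\|c\|_\infty$.*

***Tightness.*** *For every $\varepsilon>0$, computing either tight bound to within $1/8-\varepsilon$ is NP-hard.*

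The best worst-case error achievable in polynomial time therefore needs only $c$ and the scalar grouping loss.

### 3.4 The cost of tight bounds from inexact moments

In practice $M$ is estimated, so $I_\delta(M)$ is the relevant interval. For fixed $\delta$ it can be approximated in polynomial time, and we determine the order of the exponent.

We use the Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). It states that, for some $\gamma,\beta_0>0$, no algorithm running in time $O(2^{\beta_0n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\gamma n$ clauses.

**Theorem 3.7 (Time against tolerance, A.7).** *Fix $m$ and a rational $\delta\in(0,1)$. For utilities in $[0,1]$ and $I_\delta(M)\neq\emptyset$, one can compute in time $\langle M\rangle^{O(m^2/\delta)}$ an interval that contains $I_\delta(M)$ and lies within distance $3\delta+\sqrt{\delta\log A}$ of $I_{2\delta}(M)$.*

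***Tightness.*** *Assume Gap-ETH. In the setting of Definition 3.3 there are $\beta,\delta_0>0$ such that the following holds for each fixed $\delta\le\delta_0$. Every bounding procedure running in time $O(\langle M\rangle^{\beta/\delta})$ returns an unimproved interval on arbitrarily large determined instances satisfying $I_{2\delta}(M)\subseteq[\rho-\varepsilon,\rho+\varepsilon]$.*

These instances have $\langle M\rangle=K^{\Theta(1)}$, with constants independent of $\delta$. Time $K^{O(1/\delta)}$ nearly pins down their regret, while time $K^{o(1/\delta)}$ gives no improvement.

## 4 Application: auditing a classifier from repeated labels

An *audit* is given $U$, draws independent instances with $m$ labels each, and returns an interval computed from the labels. It is *valid* if, for every $\pi$, the interval contains $R(\pi)$ with probability at least $0.95$.

**Corollary 4.1 (Labels suffice, time does not, A.8).** *In the setting of Definition 3.3 there is a family of determined instances such that:*

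1. *A valid audit using $\mathrm{poly}(K)$ labels returns an interval of length $O(K^{-1/2})$ on every member, with probability at least $0.95$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every valid audit running in time $\mathrm{poly}(K)$ returns an unimproved interval on infinitely many members, with probability at least $0.8$.*

On this family, annotating more instances does not help an efficient auditor. Collecting more labels per instance can help, because higher moments shrink the coarse interval itself.

## 5 Conclusion

Multiclass moments can carry much more information about the grouping regret than their binary counterparts, but no efficient method can be relied on to extract it. In this sense the lower bound of Perez-Lebel et al. (2025), and their upper bound wherever it is tight, remain optimal when the classes are refined. Our results are worst-case statements, and structured matrices such as that of Example 3.1 can be easy. They also use two-sided knowledge of the moments, as repeated labels provide. Finding realistic structure under which the tight bounds are tractable is a natural next step.

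# Appendix

## A Theoretical results

In A.1–A.3, implicit constants depend only on $k,m,N,\mu$. The variables of a formula with $n$ clauses are among $x_1,\dots,x_{3n}$.

### A.1 Construction of the fine classes

**Tags.** Let $\mathcal F$ be the rational polytope of laws $\nu$ on $G_N$ with $M(\nu)=M(\mu)$. Write
$$\mu=\sum_e\omega_e\mu_e,$$
where the $\mu_e$ are vertices of $\mathcal F$ and the $\omega_e$ are positive rational weights. We call the index $e$ a *tag*.

For each tag, the tensors $q^{\otimes m}$ with $q\in\operatorname{supp}\mu_e$ are linearly independent. Indeed, the entries of each tensor sum to one, so the coefficients of a linear dependence would sum to zero. We could then move $\mu_e$ in both directions inside $\mathcal F$.

**Arithmetic.** The *type* of a word $w\in[k]^N$ is its vector of letter frequencies, an element of $G_N$. Put $d=m(k^N+3)$ and $r=d+2$. Fix a prime field $\mathbb F$ with more than $r$ elements. View $[k]$ and $[r]$ as subsets of $\mathbb F\setminus\{0\}$, and identify words with distinct elements of $\mathbb F$.

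By interpolation there are univariate polynomials $Z,Y_s,B_e$ of degree at most $k^N$ such that:

- the roots of $Z$ are exactly the words;
- $Y_s(w)=w_s$ for every word $w$ and position $s\in[N]$;
- for every word $w$, $B_e(w)=0$ if its type lies in $\operatorname{supp}\mu_e$, and $B_e(w)=1$ otherwise.

For a clause $\theta$, let $\theta(x)$ be the product of $1-x_i$ over its positive literals and $x_i$ over its negative literals. A Boolean $x$ satisfying the clause has $\theta(x)=0$. Conversely, if $\theta(x)=0$ for a field-valued $x$, the clause is satisfied by declaring $x_i$ true exactly when $x_i=1$.

**Parties.** Split the clauses as evenly as possible into $J$ blocks. The largest has $b=\lceil n/J\rceil\le2n/J$ clauses. A *party* is a triple $(j,s,u)\in[J]\times[N]\times[r]$, so there are $P=JNr$ parties. The $r$ parties with the same $(j,s)$ form a *committee*.

The *unknowns* of committee $(j,s)$ are $w$ and the variables of block $j$. Given a tag $e$ and a coarse label $y$, its *equations* are
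$$Z(w)=0,\qquad Y_s(w)-y=0,\qquad B_e(w)\,\theta(x)=0\quad(\theta\text{ in block }j).\tag{4}$$
Each left-hand side $g$ has total degree at most $d/m$.

**Classes.** A fine class $\ell$ consists of:

- a party $(j,s,u)$, a tag $e$ and a coarse label $y$;
- a polynomial $f_z\in\mathbb F[T]$ of degree at most $m$ for each unknown $z$ of the committee;
- a polynomial $h_g\in\mathbb F[T]$ of degree at most $d$ for each equation $g$ in (4), subject to
$$g\big((f_z(0))_z\big)=u\,h_g(0).\tag{5}$$

Set $\kappa(\ell)=y$. Each party has at least one class and at most $2^{O(b)}$ classes, so $P\le K\le J2^{O(n/J)}$. The nonconstant coefficients of the $h_g$ are free, so also $K\ge2^b$. In particular $n\le Jb\le K^2$.

**Conflicts.** Two classes $\ell,\ell'$, with parties $(j,s,u)$ and $(j',s',u')$, *conflict* if any of the following holds:

1. their tags differ;
2. they are different classes of the same party;
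3. $f_z(u')\ne f'_z(u)$ for some common unknown $z$;
4. they have the same committee, and either $y\neq y'$ or $h_g(u')\ne h'_g(u)$ for some $g$.

**Dealing shares.** Let a tag $e$, a word $w$ and a Boolean assignment $x$ be given. Below, bivariate polynomials are symmetric, degrees refer to each variable separately, and all draws are independent.

For each unknown $z$, draw $F_z^\circ(S,T)$ uniformly among polynomials of degree at most $m$ with $F_z^\circ(0,0)=0$. Let $F_z$ be $F_z^\circ$ plus the value of $z$.

Consider a committee $(j,s)$ whose equations hold with $y=w_s$. For each of its equations $g$, the polynomial $g((F_z(S,0))_z)$ has degree at most $d$ and vanishes at $S=0$. Write it as $S\,v_g(S)$. Draw $H_g^\circ$ uniformly among polynomials of degree at most $d$ with $H_g^\circ(S,0)=0$, and set
$$H_g(S,T)=v_g(S)+v_g(T)-v_g(0)+H_g^\circ(S,T).$$
Thus $H_g$ is uniform subject to $H_g(S,0)=v_g(S)$.

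Party $(j,s,u)$ receives the class with tag $e$, label $w_s$, $f_z=F_z(u,\cdot)$ and $h_g=H_g(u,\cdot)$. Condition (5) holds by the definition of $v_g$. By symmetry of the polynomials, no two dealt classes conflict.

If the equations of all committees hold, let $Q$ be uniform on the $P$ dealt classes. Every position $s$ has the same number of parties, so $\kappa Q$ is the type of $w$.

**The law $\pi_\varphi$.** Draw $e\sim\omega$, then $q\sim\mu_e$, then $w$ uniformly among words of type $q$. Take $x=0$. Since $B_e(w)=0$, all equations hold. Let $\pi_\varphi$ be the law of the resulting $Q$. Then $\kappa\pi_\varphi=\mu$.

An entry $M(\ell_1,\dots,\ell_m)$ equals $P^{-m}$ times the probability that the corresponding parties are dealt these classes. This event involves at most $m$ committees. It therefore depends only on $e$, $w$ and $O(b)$ random field elements. Enumerating them computes $M$ exactly in time $K^{O(1)}$.

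### A.2 The moments hide the secret

**Lemma A.1 (Hiding).** *Fix $m$ parties, not necessarily distinct, a Boolean assignment $x$, and a law $\nu_e\in\mathcal F$ for each tag. Draw $e\sim\omega$, then $q\sim\nu_e$, then a uniform word $w$ of type $q$. Suppose that the equations of these parties' committees hold almost surely. Then the joint law of their classes is the same as in the construction of $\pi_\varphi$.*

*Proof.* Let $\Lambda$ be the set of third coordinates of the parties, and put $\chi(T)=\prod_{u\in\Lambda}(1-T/u)$. This polynomial has degree at most $m$, vanishes on $\Lambda$, and has $\chi(0)=1$. Condition on $(e,w)$.

Adding a multiple of $\chi(S)\chi(T)$ to $F_z$ changes $F_z(0,0)$ by any desired amount and leaves the rows $F_z(u,\cdot)$, $u\in\Lambda$, unchanged. The joint law of these rows therefore does not depend on $(w,x)$.

Next let $v,v'$ have degree at most $d$ and agree on $\Lambda$. With $\Delta=v'-v$, the symmetric polynomial
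$$\Delta(S)\chi(T)+\chi(S)\Delta(T)-\Delta(0)\chi(S)\chi(T)$$
has degree at most $d$, equals $\Delta(S)$ at $T=0$, and vanishes for $S\in\Lambda$. Adding it is a bijection from $\{H:H(\cdot,0)=v\}$ to $\{H:H(\cdot,0)=v'\}$ that preserves the rows in $\Lambda$.

Hence, given all the $F_z$, the law of these rows of $H_g$ depends only on the values
$$v_g(u)=g\big((F_z(u,0))_z\big)/u,\qquad u\in\Lambda.$$
These values are determined by $e$, by $w_s$, and by the rows of the $F_z$ in $\Lambda$.

It follows that the conditional law of the $m$ classes depends only on $e$ and on the letters of $w$ at the parties' positions. There are at most $m$ such positions. Given $q$, their letters are drawn without replacement from an urn with composition $Nq$. Each outcome thus has a probability that is a polynomial of degree at most $m$ in $q$. Its expectation is the same under $\nu_e$ and $\mu_e$, since both belong to $\mathcal F$. ∎

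*Proof of Theorem 3.2(a).* Let $x$ satisfy $\varphi$, and take $\nu_e=\nu$ for every tag. All equations hold, so dealing gives a law $\pi$ with $\kappa\pi=\nu$. Lemma A.1 gives $M(\pi)=M$. ∎

### A.3 The moments enforce the equations

**Lemma A.2 (Decoding).** *Take a nonempty set of committees and one class for each of their parties, with no two classes in conflict. These classes have a common tag. There is one assignment of field values to all their unknowns that satisfies the equations (4) of each committee.*

*Proof.* The tag is common by rule 1, and $y$ is constant within each committee by rule 4.

Suppose that polynomials $f^1,\dots,f^r$ have degree at most $d'<r$ and satisfy $f^u(u')=f^{u'}(u)$. Let $\lambda_1,\dots,\lambda_{d'+1}$ be the Lagrange weights that recover the value at $0$ from the values at $1,\dots,d'+1$. Then $\bar f=\sum_i\lambda_if^i$ has degree at most $d'$, and
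$$\bar f(u)=\sum_i\lambda_if^u(i)=f^u(0)\quad(u\in[r]),\qquad \bar f(0)=\sum_{i,i'}\lambda_i\lambda_{i'}f^i(i').\tag{6}$$

Apply this within a committee, with $d'=m$ to obtain $\bar f_z$ and with $d'=d$ to obtain $\bar h_g$. Give the unknown $z$ the value $\bar f_z(0)$. By rule 3 and the second identity in (6), two committees sharing $z$ give it the same value.

By (5) and (6), the polynomial $g((\bar f_z(T))_z)-T\bar h_g(T)$ vanishes on $[r]$. Its degree is at most $d+1<r$, so it is zero. Evaluating at $T=0$ gives the equation $g=0$. ∎

*Proof of Theorem 3.2(b).* We may assume $\delta>0$. The exact statement then follows by letting $\delta\to0$, since an unsatisfiable formula allows $\gamma=1/n$. Put $\alpha=\sqrt{P\delta}$. For $C$ large enough, the hypothesis gives $24r\alpha<\gamma\le1$.

**A quadratic penalty.** For $Q\in\Delta_K$, let $p_i$ be the total mass of the classes of party $i$. Define
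$$\Phi(Q)=\sum_i\Big(p_i-\frac1P\Big)^2+\sum_{(\ell,\ell')\text{ in conflict}}Q_\ell Q_{\ell'} .$$
The first sum is the probability that two labels have the same party, minus $1/P$. The second is the probability that they conflict. Both vanish under $\pi_\varphi$, so $\mathbb E_\pi\Phi\le2\delta$. By Markov's inequality, $\Phi(Q)\le\alpha/P$ with probability at least $1-2\alpha$. Fix such a $Q$.

**Rounding.** Let $\ell_i$ be the heaviest class of party $i$, with ties broken in a fixed order, and let $\hat p_i$ be its mass. Conflicts within party $i$ contribute at least $p_i^2-p_i\hat p_i\ge(p_i-\hat p_i)^2$ to $\Phi$. Therefore
$$\sum_i(\hat p_i-1/P)^2\le2\Phi(Q)\le2\alpha/P.\tag{7}$$
Let $\hat Q$ be uniform on the classes $\ell_i$. By Cauchy–Schwarz,
$$\|Q-\hat Q\|_1=2\sum_i[1/P-\hat p_i]_+\le2\sqrt{2\alpha}.\tag{8}$$

Delete the parties with $\hat p_i<1/(2P)$. By (7) there are at most $8\alpha P$ of them. Among the others, each ordered conflicting pair $(\ell_i,\ell_{i'})$ contributes at least $1/(4P^2)$ to $\Phi$. There are thus at most $4\alpha P$ such pairs, and we delete the first party of each.

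Call a committee *intact* if none of its parties was deleted. At most a fraction $12r\alpha<1/2$ of the committees are not intact.

**Using the formula.** Apply Lemma A.2 to the intact committees. It gives a tag $e$, values $x$, and a value $w$ that is a word because $Z(w)=0$. Let $q$ be the type of $w$.

At most $12r\alpha J$ blocks have no intact committee. They contain at most $24r\alpha n<\gamma n$ clauses. If $B_e(w)\ne0$, then (4) yields a Boolean assignment satisfying all other clauses, contrary to the hypothesis. Hence $q\in\operatorname{supp}\mu_e$.

Let $\psi$ send a class to its tag and coarse label. For every party $i$ of an intact committee $(j,s)$, (4) gives $\psi(\ell_i)=(e,w_s)$. Writing $\mathbf 1_e$ for the point mass at $e$, we get
$$\|\psi\hat Q-\mathbf 1_e\otimes q\|_1\le24r\alpha.$$

When $\Phi(Q)>\alpha/P$, assign to $Q$ a fixed pair $(e,q)$ with $q\in\operatorname{supp}\mu_e$. We now have a random pair $(e,q)$, a measurable function of $Q$. By (8),
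$$\mathbb E_\pi\|\psi Q-\mathbf 1_e\otimes q\|_1=O(\sqrt\alpha).\tag{9}$$

**Recovering the weights.** Let $\xi$ be the law of $(e,q)$. Under $\pi_\varphi$, the vector $\psi Q$ equals $\mathbf 1_e\otimes q$ with probability $\omega_e\mu_e(q)$. Taking $m$-th tensor powers of probability vectors multiplies $\ell_1$ distances by at most $m$. So (9) and $\mathrm{TV}(M(\pi),M)\le\delta\le\alpha^2$ imply
$$\sum_e\Big\|\sum_{q\in\operatorname{supp}\mu_e}\big(\xi(e,q)-\omega_e\mu_e(q)\big)\,q^{\otimes m}\Big\|_1=O(\sqrt\alpha).$$
For each tag the tensors in the inner sum are linearly independent, and they do not depend on $\varphi$. Hence $\sum_{e,q}|\xi(e,q)-\omega_e\mu_e(q)|=O(\sqrt\alpha)$. The law of $q$ is therefore within $O(\sqrt\alpha)$ of $\mu$ in total variation. Together with (9), this gives
$$W_1(\kappa\pi,\mu)=O(\sqrt\alpha)=O\big((J\delta)^{1/4}\big).\qquad∎$$

To pass from laws to regrets, we will use
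$$|R(\nu)-R(\nu')|\le2\max_{a,y}|\bar U_{ay}|\;W_1(\nu,\nu'),\tag{10}$$
which holds because $q\mapsto\max_a(\bar Uq)_a$ is Lipschitz with constant $\max|\bar U_{ay}|$.

### A.4 Polynomial-time bounds

Call a law *rational* if it has finite support, rational atoms and rational weights.

**Lemma A.3 (Rational laws).** *In the setting of Definition 3.3 there are rational laws $\nu_-,\mu,\nu_+$, all with moments $\bar M$, such that*
$$R(\nu_-)\le R_{\min}+\varepsilon,\qquad R(\mu)=\rho,\qquad R(\nu_+)\ge R_{\max}-\varepsilon.$$
*In the setting of (1), one can take $R(\nu_-)=R_{\min}$.*

*Proof.* The convex hull of the tensors $q^{\otimes m}$ with $q$ rational is dense in the set of moment tensors, so it has the same relative interior. Hence finitely many of these tensors span a polytope $\mathcal P$ containing a relative neighbourhood of $\bar M$.

Let $\nu$ have moments $\bar M$, and let rational laws $\nu_i$ converge weakly to $\nu$. Fix a rational $\eta\in(0,1)$. For large $i$, the rational tensor $(\bar M-(1-\eta)M(\nu_i))/\eta$ lies in $\mathcal P$. It is therefore the moment tensor of a rational law $\nu_i'$. The rational law $(1-\eta)\nu_i+\eta\nu'_i$ has moments $\bar M$, and it is arbitrarily close to $\nu$ for small $\eta$ and large $i$.

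Applying this to laws attaining $R_{\min}$ and $R_{\max}$ gives $\nu_\pm$, with $R(\nu_-)<\rho<R(\nu_+)$. The regret is affine on laws with a fixed mean and is rational on rational laws. A rational mixture of $\nu_-$ and $\nu_+$ thus gives $\mu$.

In the binary case we use the extremal laws of Perez-Lebel et al. (2025). Consider three laws with mean $\bar c$:

- the point mass, with variance $0$ and regret $0$;
- the law on $\{0,t^\star\}$ if $\bar c<t^\star$, and on $\{t^\star,1\}$ otherwise, with variance $V_{\min}$ and regret $0$;
- the law on $\{0,1\}$, with variance $\bar c(1-\bar c)$ and regret $U_\Delta(\bar c(1-\bar c)-V_{\min})$.

A rational mixture of two consecutive laws in this list has variance $v$ and regret $R_{\min}$. ∎

In A.4, A.5, A.7 and A.8 we use these three laws, with $N$ a common denominator of their atoms.

*Proof of Theorem 3.4.* Apply Theorem 3.2 with $J=n$, so that the reduction runs in polynomial time. Run the procedure on $M(\pi_\varphi)$, and accept if its output contains both $R(\nu_-)$ and $R(\nu_+)$.

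By part (a), every satisfiable formula is accepted. If only finitely many unsatisfiable formulas were accepted, 3-SAT would be in P. So infinitely many are accepted, and $K\ge n$ is unbounded along them. By part (b) they give determined instances. By Lemma A.3 the output on them is unimproved, and it contains $R_{\min}$ in the binary case. ∎

### A.5 Sum-of-squares bounds

We use the following theorem of Grigoriev (2001) and Schoenebeck (2008). There is $\beta_1>0$ such that, for infinitely many $n$, some unsatisfiable 3-CNF formula with $n$ clauses admits a *pseudo-expectation* $\tilde{\mathbb E}$. This is a linear functional on real functions of the Boolean variables of multilinear degree at most $\beta_1n$, such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\sigma^2\ge0,\qquad\tilde{\mathbb E}[\mathrm{viol}_j\,\tau]=0$$
whenever $\deg\sigma\le\beta_1n/2$ and $\deg\tau\le\beta_1n-3$. Here $\mathrm{viol}_j$ is the indicator that clause $j$ is violated.

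*Proof of Theorem 3.5.* Apply Theorem 3.2 to such a formula with $J=n$. This gives a determined instance with $K=O(n)$. It suffices to treat certificates of degree $D\le\beta_1n/6$, and we may assume $6m\le\beta_1n$. Let $\nu$ be $\nu_-$ or $\nu_+$.

Draw $e\sim\omega$, $q\sim\nu$, a uniform word $w$ of type $q$, and the polynomials $F^\circ_z,H^\circ_g$. Call these choices the *seed*. For a fixed seed, the class dealt to a party of block $j$ is defined whenever $x$ satisfies clause $j$, and it depends only on the variables of that clause. For each class $\ell$ of that party, put
$$Q_\ell(x)=\tfrac1P\,\mathbf 1\{x\text{ satisfies clause }j\text{ and the party is dealt }\ell\}.$$
This function has degree at most three, and $Q_\ell=PQ_\ell^2$. Moreover, $1-\sum_\ell Q_\ell(x)$ and the coordinates of $q-\kappa Q(x)$ are linear combinations of the $\mathrm{viol}_j$.

**Certificates.** Let $a$ be an optimal action for $q$. Substitute $Q(x)$ into a certificate (2) on the cell of $a$, and apply $\tilde{\mathbb E}$. The last term vanishes. Each factor $(UQ)_a-(UQ)_{a'}$ may be replaced by the nonnegative constant $(\bar Uq)_a-(\bar Uq)_{a'}$, and each factor $Q_\ell$ by $PQ_\ell^2$. Every remaining term is then a nonnegative multiple of the square of a function of degree at most $3D$. Hence $\tilde{\mathbb E}\,h(Q(x))\ge0$. For the polynomial $g$ of a lower bound, this gives
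$$\tilde{\mathbb E}\,g(Q(x))\le\max_a(\bar Uq)_a,\tag{11}$$
and the reverse inequality holds for an upper bound.

**Moments.** A product $Q_{\ell_1}(x)\cdots Q_{\ell_m}(x)$ depends on the at most $3m$ variables of $m$ clauses. On functions of these variables, $\tilde{\mathbb E}$ is a true expectation, because indicators equal their own squares. It is supported on assignments that satisfy the $m$ clauses. For each such assignment, Lemma A.1 shows that the average of the product over the seed is $M(\ell_1,\dots,\ell_m)$.

Monomials of lower degree reduce to this case after multiplication by powers of $\sum_\ell Q_\ell$. The average of $\tilde{\mathbb E}\,g(Q(x))$ over the seed is therefore $\mathbb E_{\pi_\varphi}g(Q)$.

Average (11) over the seed and subtract $\max_a(Uc)_a$. With $\nu=\nu_-$, every lower bound of degree $D$ is at most $R(\nu_-)$. With $\nu=\nu_+$, every upper bound of degree $D$ is at least $R(\nu_+)$. ∎

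### A.6 Accuracy

*Proof of Theorem 3.6.* The first claim follows from (3) and $\sqrt s\le s+\frac14$.

For hardness, let $o$ be the centre of $\Delta_k$ and let $V$ be a uniformly random vertex. Let $\nu_+$ be the law of $(V+o)/2$. Let $\nu_-$ be the law of the vector equal to $V$ with probability $\frac14$ and to $o$ otherwise. Both laws are rational, with mean $o$ and covariance $\frac14\operatorname{Cov}(V)$. For coarse accuracy their regrets are
$$R(\nu_+)=\tfrac12(1-\tfrac1k),\qquad R(\nu_-)=\tfrac14(1-\tfrac1k).$$

Apply Theorem 3.2 with $m=2$, $N=2k$, $J=n$ and $\mu\in\{\nu_-,\nu_+\}$. Fix a rational $\eta\in(0,\frac12]$. Embed $\Delta_K$ in $\Delta_{k+K}$ by the linear map
$$EQ=\big((1-\eta)\,\kappa Q,\ \eta\,Q\big).$$
Since $Q_\ell\le(\kappa Q)_{\kappa(\ell)}$, the largest coordinate of $EQ$ is among the first $k$. The same holds for its mean. So the accuracy regret of the law of $EQ$ is $(1-\eta)R(\kappa\pi)$.

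Conversely, suppose that $Q'\in\Delta_{k+K}$ has second moment $EME^\top$. For each $y\in[k]$, the linear form $\eta Q'_y-(1-\eta)\sum_{\kappa(\ell)=y}Q'_{k+\ell}$ has second moment zero, so it vanishes almost surely. Summing over $y$ shows that the last $K$ coordinates have total mass $\eta$. Hence $Q'=EQ$ for a random $Q\in\Delta_K$ with second moment $M$. The tight bounds for accuracy at $EME^\top$ are thus $1-\eta$ times those for coarse accuracy at $M$.

Take $\mu=\nu_+$. The tight lower bound equals $(1-\eta)R(\nu_+)$ if $\varphi$ is unsatisfiable, and is at most $(1-\eta)R(\nu_-)$ otherwise. Taking $\mu=\nu_-$ gives the same gap for the tight upper bound. The gap is $\frac14(1-\eta)(1-\frac1k)$, which exceeds $2(\frac18-\varepsilon)$ for large $k$ and small $\eta$. ∎

### A.7 Time against tolerance

*Proof of Theorem 3.7.*

**Algorithm.** Put $N'=\lceil m^2/\delta\rceil$ and $\mathrm{Val}(\pi)=\mathbb E\max_a(UQ)_a$. Let $\hat\pi$ be the law of the empirical distribution of $N'$ independent labels drawn from $Q\sim\pi$. Choosing $m$ of these labels with replacement repeats an index with probability at most $\delta$. Hence $\mathrm{TV}(M(\hat\pi),M(\pi))\le\delta$. Jensen's inequality and the sub-Gaussian maximal inequality give
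$$0\le\mathrm{Val}(\hat\pi)-\mathrm{Val}(\pi)\le\sqrt{\log A/(2N')}\le\sqrt{\delta\log A}.$$

Consider the laws supported on empirical distributions of $N'$ labels whose moments are within $2\delta$ of $M$. Let $V_-$ and $V_+$ be the minimum and maximum of $\mathrm{Val}$ over these laws. Both are linear programs of size $K^{O(N')}$. Let $c$ be the first marginal of $M$. Return $[V_-,V_+]$, shifted by $-\max_a(Uc)_a$ and widened by $\delta+\sqrt{\delta\log A}$ on each side.

If $\mathrm{TV}(M(\pi),M)\le\delta$, then $\hat\pi$ is feasible for these programs, and the second term of $R(\pi)$ is within $\delta$ of $\max_a(Uc)_a$. So the output contains $I_\delta(M)$. The two optimizers have regrets in $I_{2\delta}(M)$, and these regrets are within $2\delta$ of $V_\pm-\max_a(Uc)_a$. Since $I_{2\delta}(M)$ is an interval, the other claim follows.

**Tightness.** Let $\gamma,\beta_0$ be the constants of Gap-ETH. Choose $\zeta\in(0,\gamma^2/C]$ with $2\max|\bar U_{ay}|\,C\zeta^{1/4}\le\varepsilon$. For $\delta\le\zeta/2$, set
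$$J=\lfloor\zeta/(2\delta)\rfloor\ge\zeta/(4\delta).$$
Apply Theorem 3.2, with tolerance $2\delta$, to formulas with $n\ge J$ clauses.

If the formula is satisfiable, every bounding procedure returns an unimproved interval. If every assignment violates at least $\gamma n$ clauses, the instance is determined, and part (b) with (10) gives $I_{2\delta}(M)\subseteq[\rho-\varepsilon,\rho+\varepsilon]$.

For fixed $\delta$, the construction time and the input length are $O(K^C)=O(2^{4C^2\delta n/\zeta})$. The procedure therefore runs in time $O(2^{4C^2\beta n/\zeta})$. Take $\beta=\beta_0\zeta/(8C^2)$ and $\delta_0=\min\{\beta,\zeta/2\}$. The total time, including the test of whether the output is unimproved, is then $O(2^{\beta_0n})$. If the output were unimproved for only finitely many formulas of the second kind, this test would contradict Gap-ETH. ∎

### A.8 Audits

*Proof of Corollary 4.1.* Take the instances $\pi_\varphi$ with $J=n$ and $\varphi$ unsatisfiable.

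For the first claim, put $\delta=1/(2CK^3)$. Let $\hat M$ be the empirical law of $T=\lceil100K^m/\delta^2\rceil$ label tuples, and return $I_\delta(\hat M)$. For every $\pi$,
$$\mathbb E\,\mathrm{TV}(\hat M,M(\pi))\le\tfrac12\sqrt{K^m/T}\le\delta/20.$$
By Markov's inequality this distance is at most $\delta$ with probability at least $0.95$. On that event,
$$R(\pi)\in I_\delta(\hat M)\subseteq I_{2\delta}(M(\pi)),$$
so the audit is valid. On our instances $n\le K$, and Theorem 3.2(b) applies with $\gamma=1/n$ and tolerance $2\delta$. By (10), the last interval has length $O((n\delta)^{1/4})=O(K^{-1/2})$.

For the second claim, given any formula $\varphi$, compute $M(\pi_\varphi)$, sample label tuples from it with negligible error, and run the audit. If $\varphi$ is satisfiable, Theorem 3.2(a) shows that the same law of the data arises from laws with regrets $R(\nu_-)$ and $R(\nu_+)$. By validity, the output is then unimproved with probability at least $0.9$, up to the sampling error. If this probability were below $0.8$ for all but finitely many unsatisfiable formulas, repeating the experiment would place 3-SAT in BPP. ∎
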